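\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Sharp consistency conditions and exact contraction rates\\ for Dirichlet mixtures of Poissons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counts of rare events are often modeled by a Dirichlet process mixture of Poissons with a Gamma base measure. Datta, Banerjee and Dunson proved Kullback--Leibler support and consistency for this model when the true mixing distribution $P_0$ has compact support. We replace compactness by a necessary and sufficient condition for Kullback--Leibler support, $\int\lambda\log(1+\lambda)\,dP_0<\infty$, and show that the Dirichlet posterior remains consistent when it fails. We then determine the contraction rate up to constants. If $P_0$ has a power-law tail of any index $\alpha>0$, the posterior with a Gamma base measure concentrates, almost surely, at Hellinger distance of exact order $n^{-\alpha/(2\alpha+3)}$ from the truth. A base measure with polynomial tails gives the exact order $(\log n/n)^{\alpha/(2\alpha+1)}$ for all $\alpha$ at once. No base measure does better, so none attains the minimax rate.
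\end{abstract}

\section{Introduction}\label{sec:intro}

In sequencing studies of rare variants, most genomic windows have an intensity at or near zero, while a few have a much larger one. \citet{datta2023} model such counts by a Dirichlet process mixture of Poissons with a Gamma base measure, inside a multiresolution testing procedure. Their Theorem~1 states that if the true mixing distribution $P_0$ is compactly supported and lies in the weak support of the prior, then the true probability mass function (PMF) is in the Kullback--Leibler (K-L) support. Consistency follows from the theorem of \citet{schwartz1965}. In this paper we find the exact range of validity of that theorem, and the exact speed of convergence for heavy-tailed intensities.

\textbf{Motivation} The proof in \citet{datta2023}, modeled on \citet{ghosal1999}, confines the intensities to an interval $[l,u]$ with $l>0$. This excludes zero inflation, the negative binomial distribution and all heavy tails. General sufficient conditions for K-L support of kernel mixtures were given by \citet{wu2008}. For the Poisson kernel, the strongest contraction result for a Dirichlet process that we know is due to \citet{favaro2026}. They obtain the Hellinger rate $\log n/\sqrt{n\log\log n}$ when $P_0$ and the base measure live on a known compact subinterval of $(0,\infty)$, and they leave unbounded supports open (see their Remark~2.2). \citet{cannella2026} treat bounded and subexponential mixing distributions with a different prior, which depends on $n$.

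More is known for frequentist procedures. Under a bound on the moment of order $\alpha>0$, \citet{shen2022} show that the nonparametric maximum likelihood estimator has Hellinger rate $n^{-\alpha/(2\alpha+1)}$ up to logarithms, and that this is minimax up to logarithms. \citet{han2026} give local versions. It is natural to ask whether the Dirichlet posterior does as well. The prior mass condition of \citet{ghosal2000} cannot settle this question: we will see that for a power-law tail with $\alpha\le1$, every K-L neighborhood of the truth has probability zero under the prior with Gamma base measure.

We first show that a finite $\lambda\log\lambda$ moment is necessary and sufficient for the conclusion of the theorem of \citet{datta2023}, and that the Dirichlet process is consistent even without it (\textit{vide} Section~\ref{sec:cons}). Our main result, Theorem~\ref{th:rate}, gives matching upper and lower bounds on the contraction rate, with no logarithmic gap, for every tail index and for base measures with polynomial, exponential or Weibull tails (\textit{vide} Section~\ref{sec:rates}). The Gamma base measure loses a power of $n$ against the minimax rate. A polynomial tail reduces the loss to a power of $\log n$, and this remaining loss is unavoidable.

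\section{Modeling Framework}\label{sec:model}

Let $p_\lambda$ be the Poisson PMF on $\N=\{0,1,\dots\}$ with mean $\lambda\ge0$. For a finite signed measure $Q$ on $[0,\infty)$ put $f_Q=\int p_\lambda\,dQ(\lambda)$. The model is
\[
P\sim\Pi,\qquad X_1,\dots,X_n\mid P\ \stackrel{iid}{\sim}\ f_P,
\]
where $\Pi$ is a prior on probability measures on $[0,\infty)$. The data $X^n$ are actually drawn from $f_0=f_{P_0}$, and $\E_0$ denotes expectation under this law.

Write $f(A)=\sum_{x\in A\cap\N}f(x)$ and
\[
h^2(f,g)=\sum(\sqrt f-\sqrt g)^2,\qquad \KL(f,g)=\sum f\log\frac fg,\qquad \chi^2(f,g)=\sum\frac{(f-g)^2}{g}.
\]
We use $h$ for arbitrary nonnegative summable sequences. It does not increase when points are grouped, it satisfies $h^2(f,g)\le\|f-g\|_1$, and
\begin{equation}\label{eq:mass}
f(A)\le2g(A)+2\sum_{x\in A\cap\N}\{\sqrt{f(x)}-\sqrt{g(x)}\}^2 .
\end{equation}
We say that $f_0$ is in the \emph{K-L support} of $\Pi$ if $\Pi\{\KL(f_0,f_P)<\epsilon\}>0$ for all $\epsilon>0$. The posterior is \emph{consistent} if $\Pi(\|f_P-f_0\|_1>\epsilon\mid X^n)\to0$ almost surely for all $\epsilon>0$. On $\N$ this is the same as weak consistency, by Scheff\'e's lemma.

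Let $\DP(M,G)$ be the Dirichlet process with precision $M>0$ and base probability measure $G\ne\delta_0$. Its weak support consists of all $P$ with $\operatorname{supp}P\subset\operatorname{supp}G$. We use three more standard facts \citep[Chapters 4 and 5]{ghosal2017}.
\begin{itemize}
\item[(D1)] $P=\sum_k\pi_k\delta_{\xi_k}$ with $\pi_k=U_k\prod_{i<k}(1-U_i)$, where the $\xi_k\sim G$ and $U_k\sim\mathrm{Beta}(1,M)$ are all independent \citep{sethuraman1994}.
\item[(D2)] If $0<G(A)<1$, then $P(A)$, $P(\cdot\mid A)$ and $P(\cdot\mid A^c)$ are independent. Moreover $P(A)\sim\mathrm{Beta}(MG(A),MG(A^c))$ and $P(\cdot\mid A)\sim\DP(MG(A),G(\cdot\mid A))$.
\item[(D3)] With $M^{(n)}=M(M+1)\cdots(M+n-1)$, and summing over partitions $\mathcal B$ of $\{1,\dots,n\}$ \citep{lo1984},
\[
\int\prod_{i=1}^nf_P(x_i)\,d\Pi=\frac1{M^{(n)}}\sum_{\mathcal B}\prod_{B\in\mathcal B}M(|B|-1)!\int\prod_{i\in B}p_\lambda(x_i)\,dG(\lambda).
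\]
\end{itemize}

As in \citet{shen2022}, we work on the square-root scale. Define the \emph{cells} $I_j=[(j-1)^2,j^2)$, $j\ge1$. Chernoff's bound and the inequality $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give, for $X\sim p_\lambda$ and $y\ge0$,
\begin{equation}\label{eq:tail}
\Pr(\sqrt X\ge\sqrt\lambda+y)\le e^{-y^2},\qquad \Pr(\sqrt X\le\sqrt\lambda-y)\le e^{-y^2}.
\end{equation}
There is also an absolute constant $c_0\in(0,1)$ such that $p_\lambda(I_j)\ge c_0$ for $\lambda\in I_j$. For $j=1$ this probability is $e^{-\lambda}$. For $j\ge2$, Stirling's formula gives $p_\lambda(x)\ge cx^{-1/2}e^{-(x-\lambda)^2/\lambda}\ge ce^{-9}/j$ at each of the $2j-1$ integers of $I_j$. Hence
\begin{equation}\label{eq:cell}
P(A)\le f_P(A)/c_0\quad\text{for every union of cells }A .
\end{equation}
Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $M$.

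\section{Theoretical Properties: Consistency}\label{sec:cons}

\subsection{The Kullback--Leibler support}

\begin{theorem}\label{th:kl}
Let $\Pi_0=\DP(M,G)$, where $G$ has support $[0,\infty)$ and a finite moment of some order $r>1$; for example, $G$ may be any Gamma distribution. For every $P_0$ the following are equivalent.
\begin{itemize}
\item[(i)] $\int\lambda\log(1+\lambda)\,dP_0(\lambda)<\infty$.
\item[(ii)] $f_0$ is in the K-L support of every prior whose weak support contains $P_0$.
\item[(iii)] The posterior is consistent at $f_0$ for every prior whose weak support contains $P_0$.
\item[(iv)] $f_0$ is in the K-L support of $\Pi_0$.
\end{itemize}
If (i) fails, then $\KL(f_0,f_P)=\infty$ for $\Pi_0$-almost every $P$.
\end{theorem}

Theorem~1 of \citet{datta2023} says that compact support implies (ii). Thus (i) is the weakest hypothesis under which that theorem holds, even for the Gamma base measure alone.

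\begin{proof}
Put $\varphi(x)=x\log(1+x)$. For $X\sim p_\lambda$, Jensen's inequality gives
\[
\varphi(\lambda)\le\E\varphi(X)=\lambda\,\E\log(2+X)\le\lambda\log(2+\lambda).
\]
So (i) is equivalent to $\sum f_0\varphi<\infty$.

Assume (i). If $P_0=\delta_0$, then $\KL(f_0,f_P)=-\log f_P(0)$ is weakly continuous at $P_0$. Otherwise choose $0<l<u<\infty$ and $a>0$ such that the weakly open set $\{P:P(l,u)>a\}$ contains $P_0$. On this set $f_P(x)\ge ae^{-u}l^x/x!$, so $0\le-\log f_P\le C_{a,l,u}(1+\varphi)$. Each $f_P(x)$ is weakly continuous in $P$. By dominated convergence, $\KL(f_0,f_P)$ is again continuous at $P_0$. Every K-L neighborhood therefore contains a weak neighborhood of $P_0$, which proves (ii). Statement (ii) implies (iii) by Schwartz's theorem, and it implies (iv) because $\Pi_0$ has full weak support.

Now assume that (i) fails. We claim that
\begin{equation}\label{eq:infinite}
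Z_P:=\int e^{\lambda^r}dP<\infty\quad\Longrightarrow\quad\KL(f_0,f_P)=\infty .
\end{equation}
Indeed, for $x\ge1$,
\[
f_P(x)\le Z_P\sup_\lambda\lambda^xe^{-\lambda^r}/x!\le Z_Pe^xx^{-(1-1/r)x}.
\]
So $\sum f_Pe^{\theta\varphi}<\infty$ for $\theta=(1-1/r)/2$. The variational inequality $\theta\sum f_0\varphi\le\KL(f_0,f_P)+\log\sum f_Pe^{\theta\varphi}$ proves the claim.

Under $\Pi_0$, in the notation of (D1), we have $\limsup k^{-1}\log\pi_k\le-1/M$ and $\xi_k^r/k\to0$ almost surely. Thus $Z_P<\infty$ almost surely, an instance of the thin tails found by \citet{doss1982}. This proves the last assertion and shows that (iv) fails.

To see that (iii) fails, we use a construction in the spirit of \citet{freedman1963}. Let $Q_1,Q_2,\dots$ be a weakly dense sequence of finitely supported probability measures. Put $P_*=(P_0+\delta_0)/2$, so that $f_{P_*}\ge f_0/2$ and $f_{P_*}\ne f_0$. By \eqref{eq:infinite} and the strong law, for each $k$,
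\[
Y_{k,n}:=\prod_{i\le n}\frac{f_{Q_k}(X_i)}{f_{P_*}(X_i)}\le2^n\prod_{i\le n}\frac{f_{Q_k}(X_i)}{f_0(X_i)}\longrightarrow0\quad\text{a.s.}
\]
Choose constants $b_k\ge1$ with $\Pr(\sup_nY_{k,n}>b_k)\le2^{-k}$, and let $\Pi$ be proportional to $\delta_{P_*}+\sum_k2^{-k}b_k^{-1}\delta_{Q_k}$. This prior has full weak support. By Borel--Cantelli and dominated convergence, $\sum_k2^{-k}b_k^{-1}Y_{k,n}\to0$ almost surely. So the posterior probability of $P_*$ tends to one.
\end{proof}

\subsection{Dirichlet mixture of Poisson}

From now on $\Pi=\DP(M,G)$. To work without K-L support, we absorb the largest observations into the prior.

Generate $X_i\sim p_{\lambda_i}$ with $\lambda_i\stackrel{iid}{\sim}P_0$, and fix $T$ with $q=P_0[T,\infty)<1$. Call $X_i$ a \emph{tail} observation if $\lambda_i\ge T$, and a \emph{bulk} observation otherwise. Let $N$ and $m=n-N$ be their respective numbers. Let $\cF$ be generated by these labels and by the tail observations. Given $\cF$, the bulk observations are i.i.d.\ from
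\[
g=f_{P_0(\cdot\mid[0,T))},\qquad\text{and}\qquad\|g-f_0\|_1\le2q .
\]
Let $\Pi^*$ be the posterior given the tail observations alone, and let $\Lambda(P)=\prod_{\rm bulk}f_P(X_i)/g(X_i)$.

In (D3), keep only the partitions in which no block contains both kinds of observation. This gives
\[
\int\Lambda\,d\Pi^*\ge\frac{M^{(m)}M^{(N)}}{M^{(n)}}\int\Lambda\,d\Pi,\qquad
\frac{M^{(m)}M^{(N)}}{M^{(n)}}\ge\frac{\min(M,1)^NN!}{(M+n)^N}\ge\Big(\frac N{Cn}\Big)^N,
\]
where powers with exponent $N=0$ equal one. Consequently, for every measurable $A$,
\begin{equation}\label{eq:split}
\Pi(A\mid X^n)=\frac{\int_A\Lambda\,d\Pi^*}{\int\Lambda\,d\Pi^*}\le\Big(\frac{Cn}N\Big)^N\frac{\int_A\Lambda\,d\Pi^*}{\int\Lambda\,d\Pi}.
\end{equation}
Also, by Fubini's theorem, every test $\phi$ based on the bulk observations satisfies
\begin{equation}\label{eq:fubini}
\E_0\Big[(1-\phi)\int_A\Lambda\,d\Pi^*\Bigm|\cF\Big]\le\Pi^*(A)\sup_{P\in A}\E_{f_P^{\otimes m}}(1-\phi).
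\end{equation}

\begin{theorem}\label{th:cons}
Suppose only that $\operatorname{supp}P_0\subset\operatorname{supp}G$. For each $\epsilon>0$ there is $c=c(\epsilon,P_0)>0$ such that, almost surely, $\Pi(\|f_P-f_0\|_1>\epsilon\mid X^n)\le e^{-cn}$ for all large $n$.
\end{theorem}

In particular, the posterior with a Gamma base measure is consistent at every Poisson mixture.

\begin{proof}
Let $A=\{P:\|f_P-f_0\|_1>\epsilon\}$. Choose $k$ with $f_0(k,\infty)\le\epsilon/4$ and put $\delta=\epsilon/\{12(k+1)\}$. Choose $T$ so large that $q\le\min(\delta,1/4)$ and $q\log(C/q)<\delta^2/8$, with $C$ as in \eqref{eq:split}. We have $\|f_P-f_0\|_1\le2\sum_{x\le k}|f_P(x)-f_0(x)|+\epsilon/2$ and $|g-f_0|\le q$. So every $P\in A$ satisfies $|f_P(x)-g(x)|>2\delta$ for some $x\le k$.

Let $\phi=1$ if the relative frequency of some $x\le k$ in the bulk differs from $g(x)$ by more than $\delta$, and $\phi=0$ otherwise. Almost surely, $\phi=0$ and $m\ge n/2$ for large $n$. When $m\ge n/2$, Hoeffding's inequality bounds \eqref{eq:fubini} by $2e^{-n\delta^2}$. Markov's inequality and Borel--Cantelli then give $\int_A\Lambda\,d\Pi^*\le e^{-n\delta^2/2}$ eventually.

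By Theorem~\ref{th:kl}, $g$ is in the K-L support of $\Pi$. The strong law and Fatou's lemma therefore give $\int\Lambda\,d\Pi\ge e^{-n\delta^2/8}$ eventually. Finally $N/n\to q$, so $(Cn/N)^N\le e^{n\delta^2/8}$ eventually. Inserting the three bounds in \eqref{eq:split} gives the result with $c=\delta^2/4$.
\end{proof}

\section{Theoretical Properties: Exact Contraction Rates}\label{sec:rates}

For $\alpha,A>0$ let
\[
\cP(\alpha,A)=\{P:\ P[z,\infty)\le Az^{-\alpha}\text{ for all }z>0\}.
\]
This class contains every $P$ with $\int\lambda^\alpha dP\le A$. We say that $P_0$ has \emph{tail index $\alpha$} if it belongs to some $\cP(\alpha,A)$ and $\liminf_jj^{2\alpha+1}P_0(I_j)>0$. This holds whenever $P_0$ has a density of order $\lambda^{-\alpha-1}$ outside a bounded set. An atom at zero is allowed.

We say that $G$ has \emph{type $\gamma$} if, for some $b\ge1$, all $z\ge0$ and all $0<\delta\le1$,
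\begin{align*}
&G[z,z+\delta]\ge b^{-1}\delta^be^{-bz^\gamma}\quad\text{and}\quad G[z,\infty)\le be^{-z^\gamma/b}&&(\gamma>0),\\
&G[z,z+\delta]\ge b^{-1}\delta^b(1+z)^{-b}&&(\gamma=0).
\end{align*}
Gamma distributions have type $1$, Weibull distributions with shape $\gamma$ have type $\gamma$, and the half-Cauchy distribution has type $0$. Define
\[
\epsilon_{n,\gamma}=\begin{cases}n^{-\alpha/(2\alpha+1+2\gamma)},&\gamma>0,\\ (\log n/n)^{\alpha/(2\alpha+1)},&\gamma=0,\end{cases}
\qquad R_n(P_0)=\E_0\int h^2(f_P,f_0)\,d\Pi(P\mid X^n).
\]

\begin{theorem}\label{th:rate}
Let $\alpha>0$, $\gamma\ge0$ and $\Pi=\DP(M,G)$. The constants below may depend on $\alpha,A,M,G$, and in (b) and (c) also on $P_0$.
\begin{itemize}
\item[(a)] If $G$ has type $\gamma$, then $\sup_{P_0\in\cP(\alpha,A)}R_n(P_0)\le C\epsilon_{n,\gamma}^2$ for all $n\ge3$.
\item[(b)] If $G$ has type $\gamma$ and $P_0$ has tail index $\alpha$, then
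\[
\Pi\big(c\,\epsilon_{n,\gamma}\le h(f_P,f_0)\le C\epsilon_{n,\gamma}\mid X^n\big)\to1\quad\text{almost surely}.
\]
\item[(c)] If $G$ is arbitrary and $P_0$ has tail index $\alpha$, then $\Pi(h(f_P,f_0)\ge c\,\epsilon_{n,0}\mid X^n)\to1$ almost surely.
\end{itemize}
\end{theorem}

For a Gamma base measure the rate is thus exactly $n^{-\alpha/(2\alpha+3)}$, at each individual $P_0$ of tail index $\alpha$. The formula does not change at $\alpha=1$, where K-L support is lost. The proof occupies the next three subsections.

\subsection{An upper bound for every mixing distribution}

We need three lemmas. The first uses moment matching \citep{ghosal2001}, carried out cell by cell as in \citet{shen2022}. We will let the number of atoms depend on the mass of the cell.

\begin{lemma}\label{lem:cell}
Let $P$ be a probability measure on the closed cell $\bar I_j$, and let $k\ge1$. There is a probability measure $Q$ on $\bar I_j$ with at most $5k$ atoms such that $\|f_P-f_Q\|_1\le C/k!$ and $\chi^2(f_P,f_Q)\le C/k!$. Moreover $\|p_\lambda-p_\mu\|_1\le C|\lambda-\mu|/j$ for $\lambda,\mu\in\bar I_j$. The constants are absolute.
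\end{lemma}

\begin{proof}
Put $a=j^2$ and $\|f\|^2=\sum f^2/p_a$, so that $\|f\|_1\le\|f\|$. The function $z(\lambda)=(\lambda-a)/j$ maps $\bar I_j$ into $[-2,0]$, and $\sum p_\lambda p_\mu/p_a=e^{z(\lambda)z(\mu)}$. So every finite signed measure $\nu$ on $\bar I_j$ satisfies
\[
\|f_\nu\|^2=\sum_{i\ge0}\frac1{i!}\Big(\int z^i\,d\nu\Big)^2 .
\]
Taking $\nu=\delta_\lambda-\delta_\mu$ proves the Lipschitz bound. Also $\|f_\nu\|\le e^2$ for probability measures $\nu$.

By Carath\'eodory's theorem, some probability measure $Q'$ on $\bar I_j$ with at most $4k$ atoms has the same moments as $P$ up to order $4k-1$. Then
\[
\|f_P-f_{Q'}\|^2\le4\sum_{i\ge4k}\frac{4^i}{i!}\le\frac{4e^4\,256^k}{(k!)^4}\le\frac C{(k!)^2}.
\]
Let $\rho=1/k!$ and $Q=(1-\rho)Q'+\rho\delta_a$. Then $\|f_P-f_Q\|\le C\rho$. Since $f_Q\ge\rho p_a$, we also get $\chi^2(f_P,f_Q)\le\rho^{-1}\|f_P-f_Q\|^2\le C\rho$.
\end{proof}

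Let $\ell(x)=\min\{k\ge1:k!\ge x\}$, and note that $1\le\ell(x)\le C\log(e+x)$.

\begin{lemma}\label{lem:entropy}
Consider the finite measures $Q$ on $[0,J^2)$ with $\sum_{j\le J}\log^2(e+nQ(I_j))\le H$. The sequences $f_Q$ can be covered by $e^{CH}$ balls of $h$-radius $C\sqrt{J/n}$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Put $\nu_j=\lfloor nQ(I_j)\rfloor$ and rescale $Q$ on $I_j$ to have mass $\nu_j/n$. This changes $f_Q$ by at most $1/n$ per cell in $\ell^1$. The number of possible vectors $(\nu_j)$ is at most
\[
e^{2H}\Big\{\sum_{\nu\ge0}e^{-2\log^2(e+\nu)}\Big\}^J\le e^{2H}\Big\{\sum_{\nu\ge0}(e+\nu)^{-2}\Big\}^J\le e^{2H}.
\]
If $\nu_j\ge1$, apply Lemma~\ref{lem:cell} to $Q(\cdot\mid I_j)$ with $k=\ell(\nu_j)$. Round the atoms to an equispaced grid of $\nu_j+1$ points in $\bar I_j$, and round the weights down to multiples of $1/(k\nu_j)$. The $\ell^1$ error is at most $C/\nu_j$, which becomes $C/n$ after multiplication by the mass. There are at most $\{(\nu_j+1)(k\nu_j+1)\}^{5k}\le\exp\{C\log^2(e+\nu_j)\}$ outcomes in this cell. Altogether we obtain $e^{CH}$ centers and an $\ell^1$ error of $CJ/n$. Now use $h^2\le\|\cdot\|_1$.
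\end{proof}

The factor $(Cn/N)^N$ in \eqref{eq:split} would cost a logarithm in the rate. The next lemma cancels it.

\begin{lemma}\label{lem:tail}
Let $n\ge3$ and $t\ge\log n$. Suppose that $G[0,t)>0$ and $\kappa:=G[2t,3t]>0$. For any integers $x_1,\dots,x_N\ge9t$ and any $v\ge1/n$,
\[
\Pi\big(P[t,\infty)\le v\mid x_1,\dots,x_N\big)\le C\kappa^{-2}(Cv)^N .
\]
\end{lemma}

\begin{proof}
Assume $N\ge1$. Let $V=P[t,\infty)$, $Q=P(\cdot\mid[t,\infty))$ and $a=MG[t,\infty)$. Expectations in this proof are under the prior. Put
\[
Z=\E\prod_i\{np_t(x_i)+f_Q(x_i)\}.
\]
Since $p_\lambda(x_i)\le p_t(x_i)$ for $\lambda<t$, on $\{V\le v\}$ we have $f_P(x_i)\le v\{np_t(x_i)+f_Q(x_i)\}$. So the numerator in Bayes' formula is at most $v^NZ$.

By (D2), the denominator is at least $\E V^N\cdot\E\prod_if_Q(x_i)$, and
\[
\E V^N=\prod_{i=0}^{N-1}\frac{a+i}{M+i}\ge\kappa(M+1)^{-N}.
\]
By (D1), we can write $Q=U\delta_\xi+(1-U)Q'$. Here $U\sim\mathrm{Beta}(1,a)$, $\xi\sim G(\cdot\mid[t,\infty))$ and $Q'\stackrel d=Q$ are independent. The event $\{1/4\le U\le3/4,\ 2t\le\xi\le3t\}$ has probability
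\[
4^{-a}(3^a-1)M\kappa/a\ge4^{-M}M\kappa .
\]
On this event $p_\xi(x_i)/p_t(x_i)\ge2^{9t}e^{-2t}\ge n$, and hence $f_Q(x_i)\ge\{np_t(x_i)+f_{Q'}(x_i)\}/4$. The denominator is therefore at least $4^{-M}M\kappa^2\{4(M+1)\}^{-N}Z$, and $Z$ cancels.
\end{proof}

\begin{theorem}\label{th:upper}
Let $n\ge3$, and let $J$ be a positive integer with $J^2\ge3\log n$. Let $L\ge\log n$ satisfy $G[z,z+1/n]\ge e^{-L}$ for all $z\in[0,16J^2]$. For arbitrary $P_0$, put $w_j=P_0(I_j)$, $u_j=f_0(I_j)$, $\tau=f_0[J^2,\infty)$ and
\[
D=n\tau+L\sum_{j\le J}\ell\Big(\frac{nw_j}L\Big)+\min\Big\{J^2,\ \sum_{j\le J}\log^2(e+nu_j)\Big\}.
\]
Then, with $C$ depending only on $M$,
\[
\E_0\Pi\big(nh^2(f_P,f_0)>CD\mid X^n\big)\le Cn^{-2}\qquad\text{and}\qquad R_n(P_0)\le CD/n .
\]
\end{theorem}

\begin{proof}
Note that $D\ge JL\ge\log n$. Since $h^2\le2$, the second assertion follows from the first, and we may assume that $D/n$ is less than a small constant.

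Put $t=J^2$ and split the sample at $T=16t$. By \eqref{eq:cell}, $q\le\tau/c_0\le1/2$. Let $\Omega\in\cF$ be the event that $N\le(2+2/c_0)D$ and all tail observations are at least $9t$. We have $\E_0e^N\le e^{2nq}\le e^{2D/c_0}$. By \eqref{eq:tail}, a tail observation falls below $9t$ with probability at most $e^{-J^2}\le n^{-3}$. Hence $\Pr(\Omega^c)\le2n^{-2}$. We argue conditionally on $\cF$, on the event $\Omega$, where $m\ge n/2$.

\emph{Step 1: the denominator.} For each $j\le4J$ with $w_j>0$, apply Lemma~\ref{lem:cell} to $P_0(\cdot\mid I_j)$ and call the result $Q_j$. Use $k_j=\ell(nw_j/L)$ for $j\le J$ and $k_j=1$ for $j>J$. Let
\[
Q=\frac1{1-q}\sum_{j\le4J}w_jQ_j=\sum_{i\le K}a_i\delta_{z_i}.
\]
Then $K\le20D/L\le20n$. By joint convexity of $\chi^2$ and \eqref{eq:cell},
\[
\chi^2(g,f_Q)\le C\sum_{j\le4J}\frac{w_j}{k_j!}\le C\Big(\frac{JL}n+\frac\tau{c_0}\Big)\le\frac{CD}n .
\]
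In the notation of (D1), consider the event
\[
\xi_i\in[z_i,z_i+1/n],\qquad 0\le\pi_i-(1-1/n)a_i\le\frac1{2nK}\qquad(i\le K).
\]
On it, $p_{\xi_i}\ge e^{-1/n}p_{z_i}$, so $P$ belongs to $B=\{P:f_P\ge e^{-3/n}f_Q\}$. Also $1-\sum_{i\le K}\pi_i\ge1/(2n)$, so the density of $(\pi_1,\dots,\pi_K)$ there is
\[
\frac{M^K(1-\sum_{i\le K}\pi_i)^{M-1}}{\prod_{k<K}(1-\sum_{i\le k}\pi_i)}\ge M^K(2n)^{-M}.
\]
Thus $\Pi(B)\ge e^{-KL}\{M/(2nK)\}^K(2n)^{-M}\ge e^{-CD}$.

For $P\in B$ we have $\E_0[\Lambda(P)^{-1}\mid\cF]=(\sum g^2/f_P)^m\le e^3(1+CD/n)^n\le e^{CD}$. Jensen's inequality, applied to $\Pi(\cdot\mid B)$, gives $\E_0[(\int\Lambda\,d\Pi)^{-1}\mid\cF]\le e^{CD}$. By Markov's inequality,
\begin{equation}\label{eq:den}
\int\Lambda\,d\Pi\ge e^{-CD}
\end{equation}
with conditional probability at least $1-n^{-2}$.

\emph{Step 2: tests.} Let $y\ge C_*D$, where $C_*$ is a large constant on which the other constants do not depend. Put $r=\sqrt{y/n}$ and
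\[
A_y=\{P:\ y<nh^2(f_P,f_0)\le2y\}.
\]
Write $\bar f$ for the law of $\min(X,t)$ when $X\sim f$. By \eqref{eq:mass}, applied to the censored laws,
\[
h^2(f_P,f_0)\le h^2(\bar f_P,\bar f_0)+f_P[t,\infty)+\tau\le3h^2(\bar f_P,\bar f_0)+3\tau .
\]
Also $h^2(g,f_0)\le2\tau/c_0$ and $\tau\le r^2/C_*$. So for large $C_*$,
\begin{equation}\label{eq:shell}
r/2\le h(\bar f_P,\bar g)\le2r\qquad(P\in A_y).
\end{equation}

We claim that $\{\bar f_P:P\in A_y\}$ can be covered by $e^{y/128}$ balls of radius $r/8$. By \eqref{eq:shell}, the square roots of these PMFs lie in a Euclidean ball of radius $2r$ in $\mathbb R^{t+1}$. So $33^{t+1}$ balls suffice. This proves the claim when the minimum in $D$ equals $J^2$.

In the other case, fix $P\in A_y$ and let $d_j=\sum_{x\in I_j}\{\sqrt{f_P(x)}-\sqrt{f_0(x)}\}^2$. Then $\sum_jnd_j\le2y$, and $P(I_j)\le2(u_j+d_j)/c_0$ by \eqref{eq:mass} and \eqref{eq:cell}. Hence
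\[
\sum_{j\le2J}\log^2(e+nP(I_j))\le C\sum_{j\le2J}\big\{\log^2(e+nu_j)+\sqrt{nd_j}\big\}\le C(D+\sqrt{Jy})\le C\sqrt{Dy}.
\]
Here the terms $\log^2(e+nu_j)$ with $j>J$ contribute at most $C(J+n\tau)$. By \eqref{eq:tail}, the part of $P$ on $[4J^2,\infty)$ contributes at most $n^{-3}$ to $f_P[0,t)$. So Lemma~\ref{lem:entropy}, with $2J$ in place of $J$, covers the first $t$ coordinates of $\bar f_P$. Round the last coordinate to a multiple of $1/n$. We obtain $(n+1)e^{C\sqrt{Dy}}$ balls of radius $C\sqrt{J/n}$, which proves the claim for large $C_*$.

By doubling the radius to $r/4$, we may take the centers in $\{\bar f_P:P\in A_y\}$. We use the following result of Le Cam and Birg\'e \citep[Appendix D]{ghosal2017}. For PMFs $f_1,f_2$ and $m$ i.i.d.\ observations, there is a test of $f_1$ against $\{f:h(f,f_2)\le h(f_1,f_2)/2\}$ with all error probabilities at most $e^{-mh^2(f_1,f_2)/8}$. Apply it to $\bar g$ and each center, and let $\phi_y$ be the maximum of these tests. By \eqref{eq:shell},
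\[
\E_{g^{\otimes m}}\phi_y\le e^{-y/128},\qquad\sup_{P\in A_y}\E_{f_P^{\otimes m}}(1-\phi_y)\le e^{-y/64}.
\]

\emph{Step 3: cancellation.} For $P\in A_y$, \eqref{eq:mass} and \eqref{eq:cell} give $P[t,\infty)\le6y/(c_0n)$. Lemma~\ref{lem:tail} yields $\Pi^*(A_y)\le Ce^{2L}(Cy/n)^N$. Let $E$ be the event \eqref{eq:den}. By \eqref{eq:split} and \eqref{eq:fubini},
\[
\E_0[\Pi(A_y\mid X^n)1_E\mid\cF]\le e^{-y/128}+e^{CD}\Big(\frac{Cy}N\Big)^Ne^{-y/64}.
\]
Since $\log z\le\sqrt z$ and $N\le CD$, we have $(Cy/N)^N\le e^{C\sqrt{Dy}}$. For large $C_*$ the right side is therefore at most $2e^{-y/128}$. Summing over $y=2^iC_*D$, $i\ge0$, gives at most $Cn^{-2}$. Adding the probabilities of the exceptional events completes the proof.
\end{proof}

As a check, let $P_0$ be supported on $[0,u]$ and let $G$ be Gamma. Take $J=\lceil\sqrt u+\sqrt{3\log n}\rceil$ and $L\asymp\log n$. Only boundedly many $w_j$ are nonzero, so $R_n(P_0)=O\{(\log n)^2/(n\log\log n)\}$. This is the order found by \citet{favaro2026}, here without known bounds on the intensities.

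\subsection{A lower bound for every base measure}

Lower bounds on contraction are usually obtained by comparing the prior mass of a small ball with that of a K-L neighborhood \citep{castillo2008}. Here the latter may be zero. We argue instead that any $P$ that fits $f_0$ well must charge many cells, and that a fixed fraction of those cells can be emptied at a small cost in likelihood.

\begin{theorem}\label{th:lower}
For each $\theta\in(0,1)$ there are $\eta>0$ and $n_0$, depending only on $\theta$ and $M$, with the following property. Let $n\ge n_0$, let $J\ge(\log n)^2$ be an integer, and let $q\in[1/n,1]$. Put $\cC=[4J^2,9J^2)$ and $\cW=[J^2,25J^2)$. Suppose that $G(\cC)\le1/2$ and
\[
f_0(\cW)\le q,\qquad f_0(I_j)\ge\frac{\theta q}J\quad(2J<j\le3J),\qquad nq\le\eta J\log\frac J{G(\cC)} .
\]
Then $\E_0\Pi(h^2(f_P,f_0)\le\eta q\mid X^n)\le e^{-J}$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\theta$ and $M$, but not on $\eta\le1$. Fix $P$ with $h^2(f_P,f_0)\le\eta q$. Put $\sigma=\theta q/(4J)$ and $s=\sigma/8$.

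\emph{Step 1: many cells are charged.} By \eqref{eq:mass} and \eqref{eq:cell}, $P(\cW)\le4q/c_0$. For an integer $d\ge1$ to be chosen, let $e_j=\sum_{|i-j|>d}\int_{I_i}p_\lambda(I_j)\,dP$. Applying \eqref{eq:tail} separately to $\lambda\in\cW$ and $\lambda\notin\cW$, we get for large $n$
\[
\sum_{2J<j\le3J}e_j\le2e^{-d^2}P(\cW)+e^{-J^2}\le9e^{-d^2}q/c_0 .
\]
For a constant $B\ge1$, call an index $j\in(2J,3J]$ \emph{exceptional} if $f_P(I_j)<\sigma$, or $e_j\ge\sigma/2$, or $P(I_j)>Bs$. An index of the first kind contributes at least $\sigma$ to $h^2(f_P,f_0)$, because $f_0(I_j)\ge4\sigma$. So the number of exceptional indices is at most
\[
\frac J\theta\Big(4\eta+\frac{72e^{-d^2}}{c_0}+\frac{128}{c_0B}\Big).
\]
Choose $d$, and then $B$, so that this is at most $J/\{24(d+1)\}$ for all small enough $\eta$.

By \eqref{eq:tail}, $\sum_i\sup_{\lambda\in I_i}p_\lambda(I_j)\le1+2\sum_{i\ge0}e^{-i^2}<4$. If $j$ is not exceptional, then $f_P(I_j)-e_j>4s$. Hence $P(I_i)\ge s$ for some $i$ with $|i-j|\le d$.

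Divide $(2J,3J]$ into consecutive blocks of $6(d+1)$ indices, discarding any remainder. For large $n$, at least $k=\lfloor J/\{12(d+1)\}\rfloor$ blocks contain no exceptional index. Select $k$ of them. In each, apply the preceding paragraph at positions $d+1$, $3(d+1)$ and $5(d+1)$. This gives indices $i_-<i<i_+$ in the block with
\begin{equation}\label{eq:triple}
2\le|i-i_\pm|\le4d+2,\qquad P(I_{i_\pm})\ge s,\qquad s\le P(I_i)\le Bs .
\end{equation}
Let $S$ be the set of the $k$ middle indices. Put $U_S=\bigcup_{i\in S}I_i$ and $P_S=P(\cdot\mid U_S^c)$.

\emph{Step 2: emptying the middle cells.} For $\lambda,\mu>0$,
\[
\log\frac{p_\lambda(x)}{p_\mu(x)}=\mu-\lambda+x\log\frac\lambda\mu\le\frac{(\lambda-\mu)(x-\mu)}\mu .
\]
Let $\lambda\in I_i$. Take any $\mu\in I_{i_+}$ if $x\ge\lambda$, and any $\mu\in I_{i_-}$ if $x<\lambda$. Then $4J\le|\lambda-\mu|\le6J(4d+3)$, and the right side is at most $(\lambda-\mu)^2/\mu\le9(4d+3)^2$. If $x\notin\cW$, its two factors have opposite signs and $|x-\mu|/\mu\ge3/4$, so it is at most $-J$.

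By \eqref{eq:triple}, it follows that
\[
\int_{I_i}p_\lambda(x)\,dP\le B\,\zeta(x)\int_{I_{i_-}\cup I_{i_+}}p_\mu(x)\,dP,
\]
where $\zeta=e^{9(4d+3)^2}$ on $\cW$ and $\zeta=e^{-J}$ elsewhere. The outer cells are distinct and disjoint from $U_S$. Summing over the blocks gives
\begin{equation}\label{eq:delete}
f_P(x)\le\omega(x)f_{P_S}(x)\quad\text{for all }x\in\N,\qquad\omega=1+B\zeta .
\end{equation}

\emph{Step 3: posterior probabilities.} For a deterministic $k$-subset $S$ of $(2J,3J]$, let $E_S$ be the set of $P$ that satisfy \eqref{eq:delete} and have $P(I_i)\ge s$ for all $i\in S$. We have shown that $\{h^2(f_P,f_0)\le\eta q\}\subset\bigcup_SE_S$. We may assume that $G(I_i)>0$ for all $i\in S$, since otherwise $\Pi(E_S)=0$.

Put $Z_S=\int\prod_{l\le n}f_{P_S}(X_l)\,d\Pi$. By (D2), $P_S$ is independent of the restriction of $P$ to $U_S$. So the numerator of $\Pi(E_S\mid X^n)$ in Bayes' formula is at most
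\[
Z_S\ \Pi\{P(I_i)\ge s\text{ for all }i\in S\}\prod_{l\le n}\omega(X_l).
\]
Since $f_P\ge P(U_S^c)f_{P_S}$ and $G(U_S^c)\ge1/2$, the denominator is at least
\[
Z_S\int P(U_S^c)^n\,d\Pi\ge Z_S\prod_{l=0}^{n-1}\frac{M/2+l}{M+l}\ge cn^{-M}Z_S .
\]

Repeated use of (D2) gives $P(I_i)\le V_i$ for $i\in S$, where the $V_i\sim\mathrm{Beta}(MG(I_i),b_i)$ are independent and $M/2\le b_i\le M$. The density of $V_i$ is at most $CG(I_i)v^{-1}(1-v)^{M/2-1}$. Hence
\[
\Pr(V_i\ge s)\le CG(I_i)\log(e/s)\le C\sqrt J\,G(I_i),
\]
where we used $q\ge1/n$ and $J\ge(\log n)^2$. Moreover $\sum_S\prod_{i\in S}G(I_i)\le G(\cC)^k/k!$, and
\[
\E_0\prod_{l\le n}\omega(X_l)\le\exp(C_1nq+nBe^{-J})\le2e^{C_1nq},\qquad C_1=Be^{9(4d+3)^2}.
\]
Put $L=\log\{J/G(\cC)\}\ge\log J$. Since $k\ge cJ$, for large $n$ we obtain
\[
\E_0\sum_S\Pi(E_S\mid X^n)\le Cn^Me^{C_1nq}\Big\{\frac{CG(\cC)}{\sqrt J}\Big\}^k\le Cn^M\exp(C_1\eta JL-kL/3).
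\]
Choose $\eta$ so small that $C_1\eta J\le k/6$. The bound is then at most $Cn^Me^{-cJ\log J}$, which is less than $e^{-J}$ for large $n$.
\end{proof}

\subsection{Power-law tails}

In this subsection constants may depend on the quantities listed in Theorem~\ref{th:rate}.

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Let $P_0\in\cP(\alpha,A)$. By \eqref{eq:tail},
\begin{equation}\label{eq:ftail}
f_0[x,\infty)\le P_0[x/4,\infty)+e^{-x/4}\le Cx^{-\alpha}.
\end{equation}
Let $v_j$ be either $w_j$ or $u_j$. In both cases $\sum_{j\ge i}v_j\le Ci^{-2\alpha}$. We claim that
\begin{equation}\label{eq:sum}
\sum_{j\le J}\log^2(e+sv_j)\le CJ\qquad\text{whenever }0\le s\le J^{2\alpha+1}.
\end{equation}
Put $\beta=1/(4\alpha+2)$, so that $\log^2(e+x)\le C(1+x^\beta)$. By concavity,
\[
\sum_{2^i\le j<2^{i+1}}(sv_j)^\beta\le2^i\{Cs2^{-(2\alpha+1)i}\}^\beta\le C\sqrt{2^iJ}.
\]
Summing over $2^i\le J$ proves \eqref{eq:sum}.

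Let $J_n=\epsilon_{n,\gamma}^{-1/\alpha}$. Let $L_n=J_n^{2\gamma}$ if $\gamma>0$, and $L_n=\log n$ if $\gamma=0$. In both cases
\[
n=J_n^{2\alpha+1}L_n,\qquad n\epsilon_{n,\gamma}^2=J_nL_n .
\]

\emph{Upper bounds.} If $G$ has type $\gamma$ and $n$ is large, Theorem~\ref{th:upper} applies with $J=\lceil J_n\rceil$ and $L=CL_n$ for some $C\ge1$. Then $n/L\le J^{2\alpha+1}$. By \eqref{eq:ftail}, $n\tau\le CJL$. By \eqref{eq:sum}, $L\sum_{j\le J}\ell(nw_j/L)\le CJL$ and
\[
\sum_{j\le J}\log^2(e+nu_j)\le2\sum_{j\le J}\log^2(e+nu_j/L)+2J\log^2L\le CJL .
\]
Thus $D\le Cn\epsilon_{n,\gamma}^2$, uniformly over $\cP(\alpha,A)$. This proves (a), after enlarging $C$ to cover small $n$. Since $\sum n^{-2}<\infty$, it also proves the upper bound in (b).

\emph{Lower bounds.} Let $P_0$ have tail index $\alpha$. For (c), define $J_n$ and $L_n$ with $\gamma=0$. Take $J=\lceil KJ_n\rceil$ for a constant $K\ge1$, and $q=CJ^{-2\alpha}$ with $C$ from \eqref{eq:ftail}. For large $n$ we have $J\ge(\log n)^2$, $q\in[1/n,1]$, $G(\cC)\le1/2$ and $f_0(\cW)\le q$. By \eqref{eq:cell}, $f_0(I_j)\ge c_0w_j\ge\theta q/J$ for $2J<j\le3J$, with $\theta$ independent of $K$.

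For large $n$ we also have $\log\{J/G(\cC)\}\ge cL_n$, with $c$ independent of $K$. If $\gamma>0$, this follows from the upper bound on the tail of $G$. If $\gamma=0$, it holds for every $G$, because $\log J\ge c\log n$. Since $nq\le CK^{-2\alpha}J_nL_n$, the last hypothesis of Theorem~\ref{th:lower} holds once $K$ is large. Finally $\eta q\ge c\epsilon_{n,\gamma}^2$, and the bounds $e^{-J}$ are summable in $n$. This proves the lower bound in (b), and (c).
\end{proof}

To interpret part (c), we need the minimax rate without the logarithmic factors in \citet{shen2022}. It follows from Lemma~\ref{lem:entropy} by standard arguments; compare the local lower bound in \citet[Theorem 1.4]{han2026}.

\begin{proposition}\label{pr:minimax}
$\inf_{\hat f}\sup_{P_0\in\cP(\alpha,A)}\E_0h^2(\hat f,f_0)\asymp n^{-2\alpha/(2\alpha+1)}$.
\end{proposition}

\begin{proof}
Take $J=\lceil n^{1/(2\alpha+1)}\rceil$. Removing the mass of $P_0$ on $[J^2,\infty)$ changes $f_0$ by at most $AJ/n$ in $h^2$. By \eqref{eq:sum} and Lemma~\ref{lem:entropy}, the class is covered by $e^{CJ}$ balls of radius $C\sqrt{J/n}$. A class covered by $e^{n\epsilon^2}$ Hellinger balls of radius $\epsilon\ge n^{-1/2}$ admits an estimator with squared Hellinger risk at most $C\epsilon^2$ \citep{birge1983}. This gives the upper bound.

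For the lower bound, take $J=\lfloor cn^{1/(2\alpha+1)}\rfloor$ and $a=1/(2n)$. For $\omega\in\{0,1\}^J$, let $P_\omega$ put mass $a\omega_j$ at $(4j)^2$ and the remaining mass at zero. Its moment of order $\alpha$ is at most $aJ(4J)^{2\alpha}\le A$ if $c$ is small. The sets $B_j=\{x:|\sqrt x-4j|<2\}$ are disjoint. By \eqref{eq:tail}, $f_{P_\omega}(B_j)\ge0.9a$ if $\omega_j=1$, and $f_{P_\omega}(B_j)\le0.1a$ otherwise. Estimate $\omega_j$ by $1\{\hat f(B_j)\ge0.4a\}$. Each error contributes at least $0.1a$ to $h^2(\hat f,f_{P_\omega})$. Changing one $\omega_j$ changes the law of the sample by at most $na=1/2$ in total variation. So for uniform $\omega$ each error has probability at least $1/4$, and the average risk is at least $J/(80n)$.
\end{proof}

Hence every Dirichlet process prior misses the minimax Hellinger rate by a factor of order at least $(\log n)^{\alpha/(2\alpha+1)}$. A half-Cauchy base measure loses exactly this factor, without knowledge of $\alpha$.

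\medskip
\textbf{Consistency over multiple resolutions} At level $l$ of the tree of \citet{datta2023} there are $2^l$ intervals. Suppose that interval $r$ supplies $n_r\ge3$ i.i.d.\ counts from $f_{P_{0,r}}$, and that the $P_r$ have independent $\DP(M,G)$ priors with a common Gamma base measure. Put $n=\sum n_r$, $f^{(l)}=\sum(n_r/n)f_{P_r}$ and $f_0^{(l)}=\sum(n_r/n)f_{P_{0,r}}$. For fixed $l$ and $\min n_r\to\infty$, Theorem~\ref{th:cons} gives consistency of $f^{(l)}$ with no condition on the $P_{0,r}$. If all $P_{0,r}$ lie in $\cP(\alpha,A)$, then convexity of $h^2$, Theorem~\ref{th:rate}(a) and Jensen's inequality give
\[
\E_0\int h^2(f^{(l)},f_0^{(l)})\,d\Pi(\cdot\mid\text{data})\le\frac Cn\sum_{r=1}^{2^l}n_r^{3/(2\alpha+3)}\le C\Big(\frac{2^l}n\Big)^{2\alpha/(2\alpha+3)}.
\]
So this risk tends to zero even when the depth grows, provided $2^l=o(n)$.

\section{Conclusive remarks}

For Poisson mixtures, a finite $\lambda\log\lambda$ moment is exactly what makes weak support sufficient for consistency under all priors. The Dirichlet process needs no such condition, but its speed depends on the tail of the base measure. When heavy-tailed intensities are plausible, the conjugate Gamma choice costs a power of $n$, and a polynomial tail gives the best rate available to a Dirichlet process.

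Like the theorem they extend, our results concern the marginal PMF. They do not address the optimality of the two-group testing rule conjectured by \citet{datta2023}. We have also kept $M$ and $G$ fixed. Finally, Theorem~\ref{th:lower} requires mass spread over many cells, so it does not decide whether the rate of \citet{favaro2026} is exact for compactly supported $P_0$.

\end{document}
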